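# Ellipses are identified by their interpoint distance distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Berrendero, Cuevas and Pateiro-López (2016) classify planar shapes through the distribution of the distance between two independent uniform points, and ask when this distribution identifies the shape. We prove that it identifies every ellipse, of any eccentricity, among all bounded planar Borel sets of positive area, up to isometries and null sets. It is enough to know the distance density on an arbitrarily short interval $(0,r_0)$. The proof rests on two results about general bounded planar sets. First, the boundary consists of finitely many disjoint regular analytic curves if and only if the density, apart from its linear term, is an even analytic function near zero. Second, for such a set, the continuation of the density to imaginary distances gives the area of the complexified boundary, and it stays analytic exactly as long as that complex curve continues regularly.

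*Keywords:* Chord length distribution, Covariogram, Ellipse, Identifiability, Interpoint distance, Shape analysis.

## 1. Introduction

Let $C\subset\mathbb R^2$ be a bounded Borel set of positive area, and let $f_C$ be the density of the distance between two independent uniform points of $C$. This density is invariant under isometries, needs no landmarks and is easy to simulate. For these reasons it is used as a shape descriptor; see Osada et al. (2002). Berrendero et al. (2016) show that it depends in a Lipschitz way on the shape, within a suitable class, and apply it to otolith outlines described as discoidal, elliptic, oval and so on.

A descriptor can only be trusted to recognize a template if no other figure produces the same output. This may fail, since Mallows and Clark (1970) found two non-congruent convex polygons with the same distribution. The identifiability theorem of Berrendero et al. (2016) uses the first term of $f_C$ at zero to separate sets of different areas. We ask what the whole expansion at zero says about the set. The answer settles the identifiability problem for elliptic templates.

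*Related literature*

For convex bodies, $f_C$ is equivalent to the chord length distribution, and the identifiability question goes back to Blaschke. Discs are identified because they are extremal in the isoperimetric inequality; see O'Hara (2019) and the references there. The other positive results that we know concern polygons. Gates (1982) treats triangles and quadrilaterals, Waksman (1985) generic convex polygons, and O'Hara (2026) generic polygons, not necessarily convex, compared with one another. For the analogous distribution on curves, Mémoli and Needham (2022) note that ellipses are distinguished from other ellipses. To our knowledge, no non-circular ellipse was known to be identified even among smooth convex bodies.

The covariogram determines planar convex bodies among convex bodies, up to translations and reflections (Averkov and Bianchi, 2009). It retains the directions, however, which $f_C$ averages out. Our problem is closer in spirit to that of hearing an ellipse, studied for small eccentricity by Hezari and Zelditch (2022).

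Several of our tools are borrowed. The complex collars below are related to Grauert tubes (Lempert and Szőke, 1991). Measuring flatness through lines that cross a boundary twice follows Cheeger et al. (2011). Section 4 combines almost holomorphic extensions (Dyn'kin, 1993), weighted $\bar\partial$-estimates (Hörmander, 1965) and approximate reproducing kernels (Berman et al., 2008).

*The purpose and contents of this paper*

Section 2 states the results. Theorem 1 identifies ellipses among bounded planar Borel sets. Theorem 2 characterizes analytic boundaries, and Theorem 3 describes the continuation of $f_C$ to imaginary distances. Theorem 2 is proved in Sections 3 and 4, Theorem 3 in Section 5 and Theorem 1 in Section 6.

## 2. Interpoint distances and the complexified boundary

Throughout, $C$ is a bounded Borel subset of $\mathbb R^2$ with area $|C|>0$, and sets differing by a null set are identified. On $\mathbb C^2$ we write $p\cdot q=p_1q_1+p_2q_2$ and $p^2=p\cdot p$, while $|p|$ is the Hermitian norm. The symbols $\lesssim$ and $\asymp$ denote inequality and equality up to constant factors. A boundary is called *smooth* (*analytic*) if it is a finite disjoint union of regular $C^\infty$ (real analytic) Jordan curves.

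Let $g_C(r)$ be the average of $|C\cap(C+re)|$ over unit vectors $e$. This function is continuous, $g_C(0)=|C|$, and
$$f_C(r)=2\pi r\,g_C(r)/|C|^2 .$$
Thus $f_C$ on $(0,r_0)$ determines $|C|$, and it determines $g_C$ on that interval. If the boundary is smooth, the divergence theorem gives (O'Hara, 2026, Prop. 2.2)
$$\Psi_C(r):=-2\pi r\,g_C'(r)=\iint_{p,q\in\partial C,\ |p-q|\le r}dp\cdot dq. \tag{1}$$

**Theorem 1.** *Let $E$ be a filled ellipse and $C\subset\mathbb R^2$ a bounded Borel set of positive area. If $f_C=f_E$ on some interval $(0,r_0)$, then $C$ is congruent to $E$, up to a null set.*

**Definition 1.** The set $C$ satisfies *condition* (A) if, for small $r>0$, its density is given by a convergent series
$$f_C(r)=b_0r+\sum_{j\ge1}b_jr^{2j}.$$
Equivalently, $g_C-|C|$ agrees for small $r>0$ with an odd analytic function. Then $\Psi_C=-2\pi rg_C'$ is also odd and analytic, and for $\tau$ near zero we set
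$$V_C(\tau)=\frac{\Psi_C(2i\tau)}{4i}=-\pi\tau\,g_C'(2i\tau).$$

**Theorem 2.** *A bounded planar Borel set of positive area satisfies* (A) *if and only if, up to a null set, it has analytic boundary.*

The parity of the expansion for smooth boundaries is known (O'Hara, 2019, Prop. 2.1). The substance of Theorem 2 is the "only if" part.

**Definition 2.** Let $\Gamma$ be a regular analytic Jordan curve. A *collar of height* $T\in(0,\infty]$ of $\Gamma$ is a holomorphic immersion
$$\gamma:\{s\in\mathbb C/2\pi\mathbb Z:\ |\operatorname{Im}s|<y_0\}\to\mathbb C^2,\qquad 0<y_0\le\infty,$$
with the following properties:

(i) On the real circle, $\gamma$ is a one-to-one parametrization of $\Gamma$.

(ii) The function $\tau=|\operatorname{Im}\gamma|$ is a proper map onto $[0,T)$.

(iii) Off the real circle, $\tau$ is positive and has no critical points.

The *area function* $V(\tau)$ of the collar is the integral of $|\gamma'|^2$ over $\{\operatorname{Im}s>0,\ |\operatorname{Im}\gamma|<\tau\}$.

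By uniformization, any symmetric annulus with properties (i)–(iii) can be parametrized in this way.

**Theorem 3.** *Let $C$ have analytic boundary and let $0<T_*\le\infty$. Then $V_C$ extends real analytically to $[0,T_*)$ if and only if every boundary curve has a collar of height $T_*$. In that case $V_C$ is the sum of their area functions.*

*Some basic identities*

**Lemma 1.** *If $C$ has analytic boundary, then it satisfies* (A), *its boundary curves have collars of small height, and their area functions add up to $V_C$ for small $\tau>0$.*

*Proof.* Let $\gamma$ be an analytic parametrization of a boundary curve. Small collars exist because $\operatorname{Im}\gamma(x+iy)=y\gamma'(x)+O(y^3)$. For real $x$ and small complex $v$, put
$$R_x(v)=\Big[-\tfrac14\big(\gamma(x+v)-\overline{\gamma(x-\bar v)}\big)^2\Big]^{1/2},\qquad B_x(v)=\gamma'(x+v)\cdot\overline{\gamma'(x-\bar v)}. \tag{2}$$
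Both are holomorphic in $v$, and we take the branch $R_x(v)=-i|\gamma'(x)|v+O(v^3)$. Summing over the boundary curves, define the odd holomorphic function
$$S(\tau)=\sum\int_0^{2\pi}\int_0^{R_x^{-1}(\tau)}B_x(v)\,dv\,dx. \tag{3}$$
For $y>0$ we have $R_x(iy)=|\operatorname{Im}\gamma(x+iy)|$ and $B_x(iy)=|\gamma'(x+iy)|^2$. So, for $\tau>0$, $S(\tau)$ is $i$ times the total area. For real $v>0$, $2iR_x(v)$ is the length of the chord from $\gamma(x-v)$ to $\gamma(x+v)$. So (1) gives $\Psi_C(r)=4S(-ir/2)$. Hence (A) holds and $S=iV_C$. □

On the upper half of a collar write $\operatorname{Im}\gamma=\tau u$, where $u=(\cos\vartheta,\sin\vartheta)$ and $u^\perp=(-\sin\vartheta,\cos\vartheta)$. Since $d\tau=\operatorname{Im}(u\cdot d\gamma)\neq0$, there are real vector fields $X,Y$ and a complex function $\zeta$ with
$$X\gamma=u+\zeta u^\perp,\qquad Y\gamma=iX\gamma .$$
Taking imaginary parts gives $X\tau=0$, $Y\tau=1$, $\tau X\vartheta=\operatorname{Im}\zeta$ and $\tau Y\vartheta=\operatorname{Re}\zeta$. The bracket $[Y,X]$ annihilates $\tau$, so it is a multiple of $X$. Comparing components in $[Y,X]\gamma=(Y-iX)(u+\zeta u^\perp)$, we obtain
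$$[Y,X]=-\frac{|\zeta|^2}{\tau}X,\qquad Y\zeta=iX\zeta-\frac{\bar\zeta+|\zeta|^2\zeta}{\tau}. \tag{4}$$

Each level set of $\tau$ in the upper half is a circle winding once around the cylinder. We parametrize it by the time $\sigma$ of $X$, so that along it $d\sigma=\operatorname{Re}(u\cdot d\gamma)=|\nabla\tau|\,|ds|$. By (4), for any smooth function $w$,
$$\frac{d}{d\tau}\oint w\,d\sigma=\oint\Big(Yw+\frac{|\zeta|^2}{\tau}w\Big)d\sigma. \tag{5}$$
The area element is $(1+|\zeta|^2)\,d\sigma\,d\tau$. Using (5) with $w=1$, we find
$$V'=\oint(1+|\zeta|^2)\,d\sigma,\qquad \oint d\sigma=\frac V\tau,\qquad \oint|\zeta|^2d\sigma=V'-\frac V\tau. \tag{6}$$
In particular, the image of a level curve has length at most $V'(\tau)$. By the maximum principle and symmetry, $\gamma(0)$ lies in the convex hull of the real part of this image. Therefore
$$|\gamma|\le|\gamma(0)|+V'(\tau)+\tau. \tag{7}$$

Two collars of the same curve agree near the curve, up to reparametrization. The flow of $Y$ extends this identification analytically up to the smaller height. So the collars of a curve are nested, and their union is again a collar.

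## 3. Smoothness of the boundary

**Proposition 1.** *If $C$ satisfies* (A), *then it has smooth boundary.*

*Proof. Step 1: square integrable curvature.* Since $|C|-g_C(r)=O(r)$, Fatou's lemma and the covariogram formula for the perimeter (Galerne, 2011) show that $C$ has finite perimeter $L$. We use two standard facts about the essential boundary $\partial^*C$.

- Almost every line meets $C$ in finitely many intervals, whose endpoints are its intersections with $\partial^*C$ (Ambrosio et al., 2000, Section 3.11).
- Up to a set of zero length, $\partial^*C$ is a countable union of rectifiable Jordan curves, whose lengths $L_j$ add up to $L$ (Ambrosio et al., 2001).

Let $\gamma_j$ be their arclength parametrizations. Normalize the invariant measure $d\ell$ on lines so that the number of intersections with a curve integrates to twice its length.

Let $n$ be the number of points of $\partial^*C$ in the segment $(t,t+r)$ of a line $\ell$. Then $\iint n\,dt\,d\ell=2Lr$. Exactly one endpoint of the segment lies in $C$ if and only if $n$ is odd. It follows that
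$$\iint\lfloor n/2\rfloor\,dt\,d\ell=Lr-\pi\big(|C|-g_C(r)\big).$$
The left side is $o(r)$ by dominated convergence, so (A) forces it to be $O(r^3)$.

Call a point of $\ell\cap\partial^*C$ *crowded* if another such point lies within distance $r$. Apply the last bound to segments of length $2r$, and use $n\le3\lfloor n/2\rfloor$ for $n\ge2$. This gives
$$\int\#\{\text{crowded points of }\ell\}\,d\ell=O(r^2). \tag{8}$$

Almost every line meeting the arc $\gamma_j([s,s+r])$ exactly once also meets its chord. If a line meets the arc more than once, all these intersections are crowded. So $2(r-|\gamma_j(s+r)-\gamma_j(s)|)$ is at most the integral of the number of crowded points on the arc. Integrating in $s$,
$$\sum_{j:\,L_j>r}\int_0^{L_j}\big(r^2-|\gamma_j(s+r)-\gamma_j(s)|^2\big)\,ds=O(r^4).$$
Parseval's identity and Fatou's lemma now give $\sum_j\int|\gamma_j''|^2<\infty$. Each term is at least $4\pi^2/L$. Hence there are finitely many curves, all in the Sobolev class $H^2\subset C^{1,1/2}$.

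If two of them had a common point, the transversal lines passing within a small multiple of $r$ from it would contribute at least $cr$ to (8). So the curves are disjoint, and they bound $C$.

*Step 2: gaining derivatives.* In normal coordinates $\Theta(x,w)$ around nearby smooth curves, $\partial C$ is a graph $w=v(x)$ with $v\in H^2$. It suffices to show that $v\in H^\alpha$, $\alpha\geq2$, implies $v\in H^{\alpha+1/32}$.

Let $\lambda$ be large, and put $\epsilon=1/(16\alpha)$ and $\Lambda=\lambda^{1-\epsilon}$. Write $v=v_0+h$, where $v_0$ contains the frequencies up to $\Lambda$, and let $C_0$ be the set bounded by the graph of $v_0$. Then $v_0$ is bounded in $H^2$, and
$$\|h\|_2\lesssim\Lambda^{-\alpha},\qquad\|h\|_\infty\lesssim\lambda^{-5/4},\qquad\|v_0^{(j)}\|_\infty\lesssim\Lambda^{j-1}\quad(j\ge1).$$

Fix an integer $M\ge(2\alpha+2)/\epsilon$. Take a real, even, non-zero $\beta\in C_c^\infty(\mathbb R)$ whose moments of orders $0,\dots,M$ vanish, and put $\kappa=\beta*\beta$. Call a quantity *negligible* if it is $O(\lambda^{-2\alpha-2})$. By Taylor's formula, $\int_0^\infty\kappa(\lambda r)e(r)\,dr$ is negligible whenever $e$ is even and $e^{(M)}=O(\Lambda^M)$ for $|r|\lesssim1/\lambda$.

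Put $\mathcal R(C)=\int_C\int_{\mathbb R^2\setminus C}\kappa(\lambda|p-q|)\,dq\,dp$ and $\eta=1_C-1_{C_0}$. Expanding,
$$\iint\kappa(\lambda|p-q|)\eta(p)\eta(q)\,dp\,dq=\mathcal R(C_0)-\mathcal R(C)+\int\eta\,\Phi, \tag{9}$$
where $\Phi(p)=\int\kappa(\lambda|p-q|)(1-2\cdot1_{C_0}(q))\,dq$.

By (A), $\mathcal R(C)=2\pi\int_0^\infty\kappa(\lambda r)\,r(|C|-g_C(r))\,dr$ is negligible.

For $p\in\partial C_0$, let $q(r)$ be the point of $\partial C_0$ at signed distance $r$ from $p$. Let $\omega(r)$ be the angle between $(q(r)-p)/r$ and the tangent at $p$. The curves $\Lambda\,\partial C_0$ are uniformly smooth, so $\omega^{(j)}=O(\Lambda^j)$ for $|r|\le c/\Lambda$. We have
$$\Psi_{C_0}(r)=r\oint\big(\cos\omega(r)+\cos\omega(-r)\big)|dp|,\qquad \Phi(p)=\pm2\int_0^\infty\kappa(\lambda r)\,r\big(\omega(r)-\omega(-r)\big)dr.$$
So $\mathcal R(C_0)$ and $\Phi|_{\partial C_0}$ are negligible too.

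The gradient of $\Phi$ at $p$ is twice the integral over $\partial C_0$ of $\kappa(\lambda|p-q|)$ times the outer normal. Since $\int\kappa=0$ and $\partial C_0$ is uniformly $C^{1,1/2}$, it is $O(\lambda^{-5/4})$ within distance $\|h\|_\infty$ of $\partial C_0$. Hence the right side of (9) is $O(\lambda^{-5/4}\|h\|_2^2)$ plus a negligible term.

For the left side, let $a(x)=|\frac d{dx}\Theta(x,v(x))|$ and let $J(x)$ be the Jacobian of $\Theta$ at $(x,v(x))$. Both belong to $C^{1/2}$ and are bounded away from zero. Put $Wh(y,\lambda)=\lambda\int\beta(\lambda(x-y))h(x)\,dx$. The kernels below are supported where $|x-x'|\lesssim1/\lambda$, and freezing coefficients changes them by $O(\lambda^{-1/4})$. So, with errors $O(\lambda^{-5/4}\|h\|_2^2)$, the left side of (9) equals each of
$$\iint J(x)^2\kappa\big(\lambda a(x)(x-x')\big)h(x)h(x')\,dx\,dx',\qquad \int\frac{J(y)^2}{\lambda a(y)}\,|Wh(y,\lambda a(y))|^2dy .$$
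Since $Wv_0(y,\lambda a(y))$ is negligible, we conclude that
$$\int|Wv(y,\lambda a(y))|^2dy\lesssim\lambda^{-2\alpha-1/8}.$$
Multiply by $\lambda^{2\alpha+1/16-1}$, integrate over large $\lambda$, and take $\lambda a(y)$ as the new variable for each $y$. Parseval's identity gives $\sum|n|^{2\alpha+1/16}|\hat v(n)|^2<\infty$. □

## 4. A continuation principle

The next result is in the spirit of Pringsheim's theorem on power series with positive coefficients. It shows that singularities of the boundary cannot cancel in $V_C$.

**Proposition 2.** *Let $C$ satisfy* (A).

*(a) If the boundary of $C$ is smooth, then it is analytic.*

*(b) Suppose that the boundary curves have collars of height $T\in(0,\infty)$ and that $V_C$ extends analytically to a neighbourhood of $[0,T]$. Suppose also that the upper half of each collar extends, as a smooth immersion with $d\tau\ne0$, to a boundary circle on which $\tau=T$. Then all the curves have collars of height greater than $T$.*

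Theorem 2 follows from Lemma 1, Proposition 1 and part (a). We prove both parts together, setting $T=0$ in case (a). In case (b) the area functions are real analytic, so by Lemma 1 they add up to $V_C$ on $(0,T)$.

The plan is to extend the curve by an almost holomorphic surface. Stokes' theorem bounds a quadratic form in the failure of holomorphy in terms of $V_C$. This form is nearly positive, which allows us to improve the surface and iterate.

### 4.1. Almost holomorphic extensions

Let $\gamma_*$ be a smooth parametrization of one of the closed curves at level $T$. Choose a trigonometric polynomial $\nu$ with $\det(\gamma_*',\nu)\ne0$ everywhere. Let $\gamma_n$ be the $n$th Fourier sum of $\gamma_*$, and put
$$\Theta(z,w)=\gamma_n(z)+w\nu(z).$$
On balls of radius $c/n$ around the points $(x,0)$, $x$ real, this map has bounded second derivatives and a uniformly invertible differential. Also $\gamma_*-\gamma_n=O(n^{-2})$ in $C^1$. For a fixed large $n$, the curve therefore lifts through $\Theta$ to the graph of a smooth function over a smooth circle $\Sigma\subset\mathbb C/2\pi\mathbb Z$. In case (b), the adjacent part of the collar lifts to a holomorphic graph on one side of $\Sigma$.

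Extend this function to a smooth $U_0$ such that $\bar\partial U_0$ vanishes to infinite order on $\Sigma$. In case (a) this is the usual construction by Borel's lemma. In case (b) any smooth extension will do.

We work on the side of $\Sigma$ not occupied by the collar, or on either side in case (a). Let $d(z)$ be the distance to $\Sigma$, and let $A_0=\{0<d<d_0\}$ on that side. If there are several curves, we take the disjoint union of these annuli.

Put $[v]=\sum_{j\le3}d^j|\nabla^jv|$. A smooth function $U$ on $A_0$ is *admissible* if $U=U_0$ near $\Sigma$ and $[U-U_0]\le\epsilon d$. Here $\epsilon$ is small and fixed, and $d_0$ is then chosen small. Set
$$P(z)=\Theta(z,U(z)),\qquad J(z)=\det D\Theta(z,U(z)),$$
so that $|J|\asymp1$. For $|z-z'|\le d_0$ define
$$\rho(z,z')=\Big[-\tfrac14\big(P(z)-\overline{P(z')}\big)^2\Big]^{1/2}-T,\qquad\rho(z)=\rho(z,z)=|\operatorname{Im}P(z)|-T .$$

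To describe $\rho$, let $z_0\in\Sigma$ be the point nearest to $z$. Let $e=\operatorname{Im}P(z_0)/T$ in case (b), and let $e$ be a suitably oriented real unit tangent at $P(z_0)$ in case (a). The complex affine function $l(z)=e\cdot\partial P(z_0)\,(z-z_0)$ maps the tangent half-plane of $A_0$ at $z_0$ onto the upper half-plane, and $|l'|\asymp1$. Writing $d=d(z)$ and $d'=d(z')$, linearization of $P$ gives
$$\rho(z,z')=\frac{l(z)-\overline{l(z')}}{2i}+O\big(\epsilon(d+|z-z'|)\big). \tag{10}$$
This also fixes the branch of the square root. With the same error, $\rho(z)=\operatorname{Im}l(z)$ and $\rho(z')=\operatorname{Im}l(z')$. In particular,
$$\rho(z)\asymp d,\qquad|\rho(z,z')|\asymp d+d'+|z-z'|,\qquad|\arg\rho(z,z')|<2\pi/3 .$$
The elementary inequality $|\operatorname{Re}\sqrt{p^2}|\le|\operatorname{Re}p|$ for $p\in\mathbb C^2$ gives
$$\operatorname{Re}\rho(z,z')\le\tfrac12\big(\rho(z)+\rho(z')\big). \tag{11}$$

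Given a large $K$ and a small $\delta$, put
$$\psi(t)=t-1-\log t,\qquad t(z)=\rho(z)/\delta,\qquad\eta=K^{-1/3},\qquad A=\{z\in A_0:t(z)<1+\eta\}.$$
We call an admissible $U$ *$(K,\delta)$-good* if
$$[\bar\partial U]\le K^{-2}e^{-K\psi(t)/2}\quad\text{on }A. \tag{12}$$

**Lemma 2.** *There are $K_0$ and $\delta_0\in(0,1/e)$ with the following property. If $K\ge K_0$, $\delta\le\delta_0$, $U$ is $(K,\delta)$-good and $[U-U_0]\le\epsilon d/2$, then there is a $(3K/2,\ \delta^{1+K^{-1/4}})$-good function $\widetilde U$ with $[\widetilde U-U]\le K^{-2}d$.*

*Proof of Proposition 2, given Lemma 2.* Fix $K\ge K_0$ so large that $K_j=(3/2)^jK$ satisfies $\sum_{j\ge0}K_j^{-2}\le\epsilon/2$. Since $\bar\partial U_0$ vanishes to infinite order, $U_0$ is $(K,\delta)$-good for small $\delta$. Apply Lemma 2 repeatedly.

Because $\sum K_j^{-1/4}<\infty$, the successive values of $\delta$ decrease to a positive limit. The functions converge in $C^1$ up to $\Sigma$. By (12), their limit is holomorphic on a one-sided neighbourhood of $\Sigma$, and it has the same first-order jet as $U_0$ on $\Sigma$.

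In case (b), Morera's theorem shows that the limit continues the collar across level $T$. Since $d\tau\neq0$ there, we obtain a higher collar.

In case (a), parametrize the one-sided neighbourhood conformally by a straight annulus. By the Kellogg–Warschawski theorem (Pommerenke, 1992, Chapter 3), this parametrization is smooth and regular up to $\Sigma$. The limit map $P$ is real on $\Sigma$, so Schwarz reflection gives a regular analytic parametrization of the curve. □

The rest of this section proves Lemma 2. Constants are independent of $U$, $K$ and $\delta$, and $o(1)$ refers to $K\to\infty$, uniformly in $U$ and $\delta$. The letter $M$ denotes a fixed exponent, which may grow from line to line.

### 4.2. The kernel

Put $H(z,z')=\psi(\rho(z,z')/\delta)$, so that $H(z',z)=\overline{H(z,z')}$. Let
$$D(z,z')=H(z,z)+H(z',z')-2\operatorname{Re}H(z,z'),\qquad\xi=z'-z.$$
For $z\in A$ and $|\xi|\le d/2$, the derivatives of $H$ of order $j=1,2,3$ are $O(d^{-j})$. Moreover, $H$ is holomorphic in $P(z)$ and antiholomorphic in $P(z')$. Taylor's formula at $(z,z)$ and (12) give
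$$\begin{aligned}D(z,z')&=b(z)|\xi|^2+O\big(K^{-2}|\xi|^2/d^2+|\xi|^3/d^3\big),\\ H(z',z)-H(z,z)&=q_z(\xi)+O\big(K^{-2}+|\xi|^3/d^3\big).\end{aligned} \tag{13}$$
Here $q_z$ is a holomorphic polynomial with $q_z(0)=0$ and, with $u=\operatorname{Im}P/|\operatorname{Im}P|$,
$$b=\frac{|u\cdot\partial P|^2}{4\rho^2}+\Big(\frac1\delta-\frac1\rho\Big)\frac{|u^\perp\cdot\partial P|^2}{4(T+\rho)} .$$
The second term is $O(1/d)$ in case (b). In case (a) it is $O(\epsilon^2/d^2)$, because $u^\perp\cdot\partial P=O(\epsilon)$. Hence $b\asymp d^{-2}$. The same computation shows that $\Delta\psi(t(z))=4b+O(K^{-2}d^{-2})$.

We claim that, for $z,z'\in A$ with $|\xi|\le d_0$,
$$D(z,z')\ge c\log\big(1+|\xi|^2/(dd')\big). \tag{14}$$
For $|\xi|\le c_1d$, with $c_1$ small and independent of $\epsilon$, this follows from (13). Otherwise, (10) gives
$$|\rho(z,z')|^2-\rho(z)\rho(z')=\tfrac14|l(z)-l(z')|^2+O\big(\epsilon(d+|\xi|)^2\big)\gtrsim|\xi|^2,$$
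while (11) gives $D\ge\log\big(|\rho(z,z')|^2/(\rho(z)\rho(z'))\big)$. This proves (14).

Set $k=2K$. For $\kappa\in\{K,k\}$ define
$$W_\kappa=\rho^2e^{\kappa\psi(t)},\qquad\|v\|_\kappa^2=\int_A|v|^2W_\kappa .$$
Then $W_k\ge W_K\gtrsim\delta^2$ and $\Delta\log W_\kappa\gtrsim\kappa/d^2$. Integration by parts gives the Carleman–Hörmander inequality $4\int|\bar\partial h|^2W\ge\int|h|^2W\Delta\log W$ for compactly supported $h$. Thus
$$\|h/d\|_\kappa\lesssim\kappa^{-1/2}\|\bar\partial h\|_\kappa,\qquad h\in C_c^\infty(A). \tag{15}$$

Let $F(\rho)=e^{k\psi(\rho/\delta)}$. Choose a constant $c_2$ such that $|\rho(z,z')|\ge10\delta$ when $|\xi|\ge c_2\delta$. By (11), $|F|\le e^{-k}$ there. Let $\chi(z,z')$ be a fixed smooth cutoff function of $|\xi|/\delta$, equal to $1$ for $|\xi|\le c_2\delta$ and to $0$ for $|\xi|\ge2c_2\delta$. It is zero for points in different components. Define
$$\mathcal B(v,w)=\iint_{A\times A}\chi\,F(\rho(z,z'))\,J(z)\overline{J(z')}\,v(z)\overline{w(z')} .$$

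Comparison with the hyperbolic half-plane shows that
$$\int_A\big(1+|\xi|^2/(dd')\big)^{-ck}\,d'^{-2}=O(1/k),$$
where the integral is in $z'$, uniformly in $z$. The region $|\xi|\gtrsim k^{-2/5}d$ contributes only $o(1/k)$. By (14) and Schur's test,
$$\iint\chi\,|F|\,|v(z)|\,|w(z')|\lesssim k^{-1}\|v\|_k\|w\|_k, \tag{16}$$
and that region contributes $o(1/k)\|v\|_k\|w\|_k$.

Let $\theta$ be a cutoff function of $t$, equal to $1$ for $t\le1-K^{-1/2}$ and to $0$ for $t\ge1$. Put $m_0=\theta\,\bar\partial U$. Then $\|m_0\|_K\lesssim1$ by (12). Also $\|m_0\|_k<\infty$, because $U=U_0$ near $\Sigma$.

Project $m_0$ orthogonally, for $\|\cdot\|_k$, off the closure of $\bar\partial C_c^\infty(A)$. This gives
$$m_0=m+\bar\partial h,\qquad m=\overline G/W_k,\qquad N:=\|m\|_k,$$
with $G$ holomorphic on $A$. By (15), $h$ is a limit of test functions in the norm $\|h/d\|_k+\|\bar\partial h\|_k$, which justifies the integrations by parts below. Using (15) with $\kappa=K$,
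$$\|h/d\|_K\lesssim K^{-1/2}(N+1). \tag{17}$$
Our aim is to prove that $N\le(K/\delta)^M$.

### 4.3. An upper bound from the distance distribution

Let $\varphi$ solve
$$\varphi''+\frac{\varphi'}{T+\rho}=F,\qquad\varphi(\delta)=\varphi'(\delta)=0,$$
in a disc around $0$ slit along the negative axis. We have $|F|\le1$ on $|\rho|=\delta$, and $\log|F|$ is convex along rays. Integrating first along this circle and then radially,
$$|\varphi|+|\varphi'|+|\varphi''|\lesssim1+|F|\qquad\text{for }|\rho|\asymp\delta. \tag{18}$$
Near zero these functions grow at most like a power of $1/|\rho|$. Consider
$$I=\lim_{a\downarrow0}\iint_{\Sigma\times\Sigma}\chi\,\varphi\big(\rho(z,z')+a\big)\,dP(z)\cdot d\overline{P(z')} .$$
We first show that $|I|\lesssim1$. Within the proof of Lemma 2, this is the only use of $V_C$.

In case (a), let $\gamma$ be a smooth, suitably oriented parametrization of the curve. In case (b), parametrize the end of the collar conformally by $-c<\operatorname{Im}s\le0$. This parametrization $\gamma$ is smooth and regular up to the boundary, by the Kellogg–Warschawski theorem. In the notation (2), the integral defining $I$ is
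$$2\sum\int_0^{2\pi}\int_{\mathbb R}\chi\,\varphi\big(R_x(v)-T+a\big)B_x(v)\,dv\,dx,$$
where $R_x(0)=T$ and $iR_x'(0)>0$.

Take $\rho=R_x(v)-T$ as the variable, and write $B_x\,dv=Q_x(\rho)\,d\rho$. The new path is tangent to the imaginary axis at $0$, and it lies in $\operatorname{Re}\rho\le0$ by (11). On the part with $|\rho|\ge\delta$ we have $|F|\le1$, so this part contributes $O(1)$ by (18). On the remaining part $\chi=1$.

In case (a), this remaining part consists of the two radii with arguments $\pm\pi/2$. In case (b), $Q_x$ is holomorphic to the left of the path. We may then replace the path by the radii with arguments $\pm3\pi/4$, at the cost of two arcs of $|\rho|=\delta$ which contribute $O(1)$.

The computations following (3) now give, on these radii,
$$\sum\int_0^{2\pi}Q_x(\rho)\,dx=iV_C'(T+\rho).$$
Indeed, in case (a) we use the computation for real $v$, which needs only smoothness. In case (b) we use the one for imaginary $v$. It gives $S(T+\rho)=i(V_C(T+\rho)-V_C(T))$ for $\rho<0$, and this extends to the sector by analytic continuation.

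For small $\delta_0$, the function $V_C'(T+\rho)$ is holomorphic and bounded on $|\rho|\le\delta_0$. So, after integrating in $x$, we can move the path to the arc of $|\rho|=\delta$ through $+\delta$. Then (18) gives $|I|\lesssim1$.

Next we apply Stokes' theorem in each variable. For $p,q\in\mathbb C^2$ and $\rho=[-(p-q)^2/4]^{1/2}-T$, the formula for the radial Laplacian yields
$$d_pd_q\big(\varphi(\rho)\,dp\cdot dq\big)=\tfrac14F(\rho)\,(dp_1\wedge dp_2)\otimes(dq_1\wedge dq_2).$$
Also $P^*(dp_1\wedge dp_2)=J\,\bar\partial U\,dz\wedge d\bar z$. Apply Stokes' theorem to
$$\chi\,\theta(z)\theta(z')\,\varphi(\rho+a)\,dP(z)\cdot d\overline{P(z')}$$
and let $a\downarrow0$. The passage to the limit is allowed because $\bar\partial U$ vanishes to infinite order on $\Sigma$, and the derivatives of the cutoffs are supported where $|\rho(z,z')|\asymp\delta$. Up to signs, $I$ is a sum of terms of three kinds.

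1. If no derivative falls on a cutoff, we get $\mathcal B(m_0,m_0)$.

2. If both derivatives fall on cutoffs, then either $|F|\le e^{-k}$, or both points lie in the layer $|t-1|\le K^{-1/2}$, where $k\psi(t)\lesssim1$. By (14) and (18), these terms are at most $(K/\delta)^M$.

3. The remaining terms have the form $\int\mathcal L\,m_0$, or its conjugate. Here $\mathcal L(z)$ is an integral over points $z'$ which lie in that layer or satisfy $|F|\le e^{-k}$. By (14), $1+|F|\lesssim W_k(z)^{1/2}/\delta$ at all such points. Apart from cutoffs, the integrand is holomorphic in $(z,U(z))$. So (18) and (12) give
$$|\mathcal L|\le(K/\delta)^MW_k^{1/2},\qquad|\bar\partial\mathcal L|\le(K/\delta)^M\big(1+|\bar\partial U|W_k^{1/2}\big)\le(K/\delta)^{M}W_K^{1/2}.$$

Since $\int\mathcal Lm_0=\int\mathcal Lm-\int h\,\bar\partial\mathcal L$, we conclude from (17) that
$$|\mathcal B(m_0,m_0)|\le(K/\delta)^M(N+1). \tag{19}$$

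### 4.4. A lower bound

*Replacing $m_0$ by $m$.* Substitute $m_0=m+\bar\partial h$ in $\mathcal B(m_0,m_0)$ and integrate by parts.

When a derivative falls on $FJ\bar J$, it replaces $\bar\partial h$ by a function of size $O(k|\bar\partial U||h|/d)$. By (12) and (17), this function has $\|\cdot\|_k$-norm $o(1)(N+1)$, so (16) applies. The terms in which a derivative falls on $\chi$ are at most a constant times
$$ke^{-k}\delta^2\int_A\big(|m|+|h|/d\big)^2\lesssim ke^{-k}(N+1)^2 .$$
Therefore
$$\mathcal B(m_0,m_0)=\mathcal B(m,m)+o(1/k)(N+1)^2. \tag{20}$$

*The mass near the outer edge.* Let $\theta_1$ rise from $0$ to $1$ on $1\le t\le1+K^{-1/2}$. On this layer $W_k\asymp W_K$. Since $m_0=0$ for $t\geq1$, we have $\bar\partial(\theta_1h)=-\theta_1m+h\bar\partial\theta_1$, and by (17) its $\|\cdot\|_k$-norm is $O(N+1)$. Then (15) gives
$$\|\theta_1h/d\|_k\lesssim K^{-1/2}(N+1).$$
Now let $\theta_2$ rise from $0$ to $1$ on $1+\eta/4\le t\le1+\eta/2$. We get
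$$\int\theta_2|m|^2W_k=-\int\theta_2G\,\bar\partial h=\int Gh\,\bar\partial\theta_2\lesssim\eta^{-1}K^{-1/2}(N+1)^2=o(1)(N+1)^2. \tag{21}$$

*The main term.* Let $t(z)<1+\eta/2$. The disc $|\xi|\le k^{-2/5}d$ then lies in $A$. On this disc $\chi=1$, and (13) gives
$$\frac{F(\rho(z,z'))J(z)\overline{J(z')}}{W_k(z')}=(1+o(1))\,\frac{|J(z)|^2}{\rho(z)^2}\,e^{-kq_z(\xi)}e^{-kb(z)|\xi|^2}.$$
The function $G(z+\xi)e^{-kq_z(\xi)}$ is holomorphic in $\xi$. By the mean value property, its integral against $e^{-kb|\xi|^2}$ over the disc is $(1+o(1))\pi G(z)/(kb)$.

Recall that $\bar m=G/W_k$. By (16) and (21), the relative errors $o(1)$, the complements of the discs and the points with $t(z)\ge1+\eta/2$ together contribute $o(1/k)(N+1)^2$ to $\mathcal B(m,m)$. Hence
$$\mathcal B(m,m)=\frac\pi k\int_{t<1+\eta/2}\frac{|J|^2}{b\rho^2}\,|m|^2W_k+o(1/k)(N+1)^2\ \ge\ \frac{cN^2-o(1)(N+1)^2}{k}.$$
Together with (19) and (20), this proves
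$$N\le(K/\delta)^M. \tag{22}$$

### 4.5. Proof of Lemma 2

Consider a point with $t\le1-2K^{-1/2}$. On the disc of radius $d/k$ around it, $\theta=1$ and the weights vary by bounded factors. Apply Cauchy's estimates to $G$, and interior elliptic estimates to $\bar\partial h=\bar\partial U-m$. With (12), (17) and (22), we obtain
$$[m]\le(K/d)^Me^{-K\psi(t)},\qquad[h]\le(K/d)^Me^{-K\psi(t)/2}. \tag{23}$$
Since $\|h/d\|_k<\infty$ and $\bar\partial U$ vanishes to infinite order, the same estimates give
$$[h]=O(d^{K-M})\quad\text{as }d\to0. \tag{24}$$
In (24) alone, the constant may depend on $U$, $K$ and $\delta$.

Put $s=K^{-1/4}\log(1/\delta)$ and $\tilde\delta=e^{-s}\delta=\delta^{1+K^{-1/4}}$. Consider the region where $\tilde t:=\rho/\tilde\delta\le1+3\eta$. For large $K$ we have $3\eta\le s/2$. So in this region
$$t\le e^{-s/2}\le1-2K^{-1/2},\qquad\psi(t)-\psi(\tilde t)=s-\tilde t(1-e^{-s})\ge0 .$$
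Write $t=e^{-x}$, so that $x\ge s/2\ge K^{-1/4}/2$. Then $\psi(t)\ge x\min(x,1)/3\ge K^{-1/4}x/6$, whereas $\log(K/d)\lesssim\log K+K^{1/4}x$. Thus, for large $K$, the factor $e^{-K\psi(t)/4}$ absorbs any fixed power of $K/d$. In this region (23) therefore gives
$$[m]\le K^{-3}e^{-3K\psi(\tilde t)/4},\qquad[h]\le K^{-4}d. \tag{25}$$

Let $\omega$ be a cutoff function equal to $1$ where $d\ge2a$ and $\tilde t\le1+2\eta$, and equal to $0$ where $d\le a$ or $\tilde t\ge1+3\eta$. Here $a>0$ is very small. We can take $[\omega]\lesssim1$ on the inner transition layer and $[\omega]\lesssim K$ on the outer one. Set
$$\widetilde U=U-\omega h.$$
By (25), $[\widetilde U-U]\le K^{-2}d$, so $\widetilde U$ is admissible.

Its height function is $\tilde\rho=(1+O(K^{-2}))\rho$. Hence the region on which we must verify (12) for $\widetilde U$ lies in $\{\tilde t<1+2\eta\}$, and there $K\psi(\tilde\rho/\tilde\delta)=K\psi(\tilde t)+o(1)$. We have
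$$\bar\partial\widetilde U=\omega m+(1-\omega)\bar\partial U-h\,\bar\partial\omega .$$
The first term satisfies the required bound, with room to spare, by (25). In that region the other two are supported in $d\le2a$, and their brackets are $O(d^{K-M-1})$ by (24). The required bound is of order $d^{3K/4}$ as $d\to0$. It therefore holds if $K>4(M+1)$ and $a$ is small enough. □

## 5. The height of the collars

To apply Proposition 2(b), we must show that a collar cannot degenerate while $V_C$ remains analytic. The first step is a pointwise bound.

**Lemma 3.** *If a collar has finite height $T$ and $V'$ is bounded, then $(T-\tau)|\zeta|^2\to0$ uniformly as $\tau\uparrow T$.*

*Proof.* The map $\operatorname{Im}\gamma$ is bounded, harmonic and non-constant, so $y_0<\infty$. Translate the parameter so that the upper half of the collar is $-y_0<\operatorname{Im}s<0$.

Regard the level curves as periodic functions of $\sigma$. By (6) and (7), along some sequence $\tau_n\uparrow T$ they converge locally uniformly, and weakly in $H^1_{\rm loc}$, to a periodic curve $\hat\gamma$. Since $\operatorname{Im}\gamma\cdot X\gamma=\tau$,
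$$\operatorname{Im}\hat\gamma\cdot\hat\gamma'=T\quad\text{almost everywhere.} \tag{26}$$

*Boundary values.* Let $x_0$ be real and $r$ small. The collar has finite area. By the Cauchy–Schwarz inequality, there is a half-disc $\mathcal D$ centred at $x_0$, with radius between $r$ and $2r$, whose semicircle has an image of length $o(1)$. Here $o(1)$ refers to $r\to0$ and is uniform in $x_0$. Also $\int_{\mathcal D}|\gamma'|^2=o(1)$.

The form $\operatorname{Re}(u\cdot d\gamma)$ is bounded by the length element. By (4), its differential is bounded by $1/\tau$ times the area element. Stokes' theorem on $\mathcal D\cap\{\tau<\tau_n\}$ shows that the arcs of $\{\tau=\tau_n\}$ in $\mathcal D$ have total $\sigma$-length $o(1)$, uniformly in $n$. By (6), their images have total length $o(1)$ too.

These arcs end on the semicircle. By the maximum principle, the oscillation of $\gamma$ on $\mathcal D$ is $o(1)$. So $\gamma$ extends continuously to $\operatorname{Im}s=0$.

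For large $n$, one of these arcs crosses the strip $|\operatorname{Re}s-x_0|\le r/2$ from left to right as $\sigma$ increases. Let $|x-x_0|<r/2$. Passing to the limit along a subsequence, we find parameters with
$$p_0:=\gamma(x_0)=\hat\gamma(\sigma_0),\qquad\gamma(x)=\hat\gamma(\sigma_0+\lambda),\qquad\lambda=o(1),\qquad\lambda(x-x_0)\ge0 .$$

*A holomorphic barrier.* Put $Z=T^2+\frac14(\gamma-\bar p_0)^2$. A direct computation gives
$$\operatorname{Re}Z=\tfrac12(T^2-\tau^2)+\tfrac14|\gamma-p_0|^2,\qquad dZ=i\operatorname{Im}\gamma\cdot d\gamma+\tfrac12\overline{(\gamma-p_0)}\cdot d\gamma. \tag{27}$$
Since $\hat\gamma'$ is periodic and locally square integrable, the arc of $\hat\gamma$ from $\sigma_0$ to $\sigma_0+\lambda$ has squared length $o(1)|\lambda|$. Integrating (27) along it and using (26),
$$Z(x)=iT\lambda+o(1)|\lambda|,\qquad|\gamma(x)-p_0|^2=o(1)|\lambda| .$$
The boundary zeros of the bounded holomorphic function $Z$ form a null set. Consider
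$$\arg\frac{Z(s)}{i(s-x_0)}\qquad\text{and}\qquad\frac{\gamma(s)-p_0}{Z(s)^{1/2}} .$$
These functions are harmonic in $\mathcal D$, and by (27) they are bounded by $\pi$ and $2$. Their boundary values are $o(1)$ almost everywhere on $|x-x_0|<r/2$. By the harmonic measure estimate, both tend to zero as $s\to x_0$, uniformly in $x_0$.

Now take $s=x_0-iy$ with $y\downarrow0$. On the disc of radius $y/2$ around this point, the gradient estimate for the first function shows that $Z'/Z$ differs by $o(1/y)$ from the logarithmic derivative of $s-x_0$. So $|Z'(s)|\asymp|Z(s)|/y$, and $|Z|$ varies by a bounded factor on the disc. Cauchy's estimate then gives $|\gamma'(s)|=o(|Z(s)|^{1/2}/y)$.

The last term of $dZ$ in (27) is therefore negligible, and $|u\cdot\gamma'|\gtrsim|Z|/y$. We conclude that
$$1+|\zeta|^2=\frac{|\gamma'|^2}{|u\cdot\gamma'|^2}=o(1/|Z|)=o\big(1/(T-\tau)\big).\qquad\square$$

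*Proof of Theorem 3.* The area function of a collar is real analytic for $\tau>0$, as one sees by using the flow of $Y$. With Lemma 1, this proves the "if" part and the last assertion.

Conversely, suppose that $V_C$ is analytic on $[0,T_*)$. Let $T>0$ be the largest height for which all the boundary curves have collars, and assume that $T<T_*$. Below, integrals and maxima run over the level curves of all the components, and $T/2\le\tau<T$. By (5) and (6), the $\sigma$-lengths of these curves are bounded above and below. Put
$$\mathcal E(\tau)=\oint|\zeta|^2d\sigma=V_C'-V_C/\tau,\qquad Q(\tau)=1+\max|\zeta|^2 .$$
Each derivative of $\mathcal E$ is bounded.

Differentiate $\mathcal E$ a total of $2n$ times, using (4) and (5). The result is the integral of a sum of monomials in $\zeta$, $\bar\zeta$ and their $X$-derivatives, with bounded coefficients. Each differentiation adds at most one derivative or two factors. So a monomial with $q\geq2$ factors and $j$ derivatives satisfies $j+(q-2)/2\le2n$.

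The terms with $j=2n$ come from replacing $Y$ by $iX$ on $\zeta$ and by $-iX$ on $\bar\zeta$. After integration by parts they add up to $4^n\|X^n\zeta\|_2^2$.

In the other terms, integrate by parts until each factor carries at most $n$ derivatives. The Gagliardo–Nirenberg inequalities (Nirenberg, 1959) give
$$\|X^l\zeta\|_p\lesssim\|\zeta\|_\infty^{1-2/p}\,\|\zeta\|_2^{2/p-l/n}\,\|\zeta\|_{H^n}^{l/n},\qquad l/n\le2/p\le1 .$$
Hölder exponents can be chosen in this range because $j/n\le2\le q$. Since $\|\zeta\|_2$ is bounded, each such term is $O(Q^{2n-j}\|\zeta\|_{H^n}^{j/n})$, with $j<2n$. Young's inequality yields
$$\|\zeta\|_{H^n}\lesssim Q^n\qquad\text{for every }n\ge1. \tag{28}$$

In particular, $\|X\zeta\|_\infty^2\lesssim\|\zeta\|_{H^1}\|\zeta\|_{H^2}\lesssim Q^3$. By (4), $|Y(|\zeta|^2)|\lesssim Q^2$, so $1/Q$ is Lipschitz on $[T/2,T)$. If its limit at $T$ were zero, we would have $Q\gtrsim1/(T-\tau)$. This contradicts Lemma 3, which applies to each collar because $0\le V'\le V_C'$. Hence $Q$ is bounded.

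By (28) and (4), each derivative of $\zeta$ and of $\gamma$ along $X$ and $Y$ is now bounded. Use the flow of $Y$ from level $T/2$ to define coordinates $(x,\tau)$. In these coordinates $X=a\,\partial_x$, with $Y\log a=-|\zeta|^2/\tau$. Commuting with $X$ and applying Gronwall's lemma bounds each $X^j\log a$.

Thus $\gamma$ extends to $\tau=T$ as a smooth immersion with $d\tau\ne0$. Proposition 2(b) gives higher collars, contrary to the choice of $T$. □

## 6. The identifiability of ellipses

**Proposition 3.** *If a regular analytic Jordan curve has a collar of infinite height with $V'(\tau)=O(1+\tau)$, then it is an ellipse.*

*Proof.* We first show that $y_0=\infty$. Let $w(\tau)=1/((2+\tau)\log(2+\tau))$. By the coarea formula and (6),
$$\iint_{\operatorname{Im}s>0}w(\tau)^2|\nabla\tau|^2=\int_0^\infty w(\tau)^2\,\frac{V(\tau)}\tau\,d\tau<\infty .$$
On the other hand, the integral of $w(\tau)|\nabla\tau|$ along each vertical segment $0<\operatorname{Im}s<y_0$ is at least $\int_0^\infty w=\infty$. By the Cauchy–Schwarz inequality, $y_0=\infty$.

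The sets $\{|\gamma|\le R\}$ are compact. For regular values $R$ of $|\gamma|$, the divergence theorem gives
$$\iint_{|\gamma|<R}\Delta\log(1+|\gamma|^2)=\frac1{1+R^2}\iint_{|\gamma|<R}\Delta|\gamma|^2\le\frac{8V(R)}{1+R^2}=O(1).$$
So the means of the non-negative subharmonic function $\log(1+|\gamma|^2)$ over horizontal circles grow at most linearly. By the sub-mean value inequality, the function itself is $O(1+|\operatorname{Im}s|)$. Hence $\gamma$ is a trigonometric polynomial,
$$\gamma(s)=\sum_{|j|\le n}a_je^{ijs},\qquad a_{-n}=\bar a_n\ne0 .$$

As $y\to\infty$, $e^{-ny}\gamma(x+iy)\to a_{-n}e^{-inx}$ uniformly. By (7), $|\gamma|\lesssim1+|\operatorname{Im}\gamma|$, so $\operatorname{Im}(a_{-n}e^{-inx})$ never vanishes. Therefore the loop $x\mapsto\operatorname{Im}\gamma(x+iy)$ has winding number $\pm n$ for large $y$.

This loop avoids the origin for every $y>0$. For small $y$ it is homotopic to $\gamma'(x)$, whose winding number is $\pm1$ by the theorem of turning tangents. Thus $n=1$, and the curve is an ellipse. □

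*Proof of Theorem 1.* Let $E$ have semiaxes $a\ge b$ and radial function $\varrho(\vartheta)$ about its centre. The covariogram of the unit disc has radial derivative $-2\sqrt{1-r^2/4}$. A linear change of variables gives, for $r<2b$,
$$g_E'(r)=-\frac1\pi\int_0^{2\pi}\frac{ab}{\varrho(\vartheta)}\sqrt{1-\frac{r^2}{4\varrho(\vartheta)^2}}\,d\vartheta .$$
Let $\nu_E$ be the image of the measure $(ab/\varrho)\,d\vartheta$ under $\varrho$. Then
$$V_E(\tau)=\tau\int\sqrt{1+\tau^2/\varrho^2}\,d\nu_E(\varrho). \tag{29}$$
This function is analytic on $[0,\infty)$, and $V_E'=O(1+\tau)$.

By hypothesis, $g_C'=g_E'$ near zero. So $C$ satisfies (A) and $V_C=V_E$. By Theorem 2, $C$ has analytic boundary. By Theorem 3, each boundary curve has a collar of infinite height, whose area function satisfies $V'\le V_E'$. By Proposition 3, these curves bound ellipses $E_1,\dots,E_n$, and $\sum_jV_{E_j}=V_E$.

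The Taylor coefficients of (29) determine all the moments of $\varrho^{-2}$. The measures have compact support in $(0,\infty)$, so $\sum_j\nu_{E_j}=\nu_E$.

For a disc, $\nu_E$ is an atom at the radius. For any other ellipse, it has a density which is continuous on $(b,a)$ and tends to infinity at both endpoints. If $E$ is a disc, the inequality $\nu_{E_j}\le\nu_E$ forces $E_j$ to be a disc of the same radius. Otherwise it forces $E_j$ to be non-circular, with both semiaxes in $\{a,b\}$.

In either case every $E_j$ is congruent to $E$, and comparing total masses gives $n=1$. As $C$ is bounded, it is the filled ellipse $E_1$. □

We give two consequences. The first answers Blaschke's question for ellipses. The second is a qualitative converse, at ellipses, to the continuity theorem of Berrendero et al. (2016). Recall that the sets in their class $\mathcal C_1$ have diameter $1$ and area bounded below by a fixed positive constant. For $\epsilon\le1$, the $\epsilon$-neighbourhoods of their boundaries have area less than $m_1\epsilon$, with $m_1$ fixed.

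**Corollary 1.** *Let $E$ be a filled ellipse.*

*(a) A planar convex body with the same chord length distribution as $E$, for isotropic uniform random lines, is congruent to $E$.*

*(b) If $C_n\in\mathcal C_1$ and the interpoint distance distributions of $C_n$ converge weakly to that of $E$, then there are isometries $i_n$ with $|i_n(C_n)\,\Delta\,E|\to0$.*

*Proof.* (a) For a convex body $C$ with perimeter $L$, the random chord length $\ell$ satisfies the classical identities (Santaló, 1976)
$$\mathbb E\ell=\pi|C|/L,\qquad\mathbb E\ell^3=3|C|^2/L,\qquad\pi g_C(r)=L\,\mathbb E(\ell-r)_+ .$$
So the law of $\ell$ determines $f_C$, and Theorem 1 applies.

(b) Translate the sets into a fixed disc. Since $|C_n\,\Delta\,(C_n+v)|\le m_1|v|$ for $|v|\le1$, their indicators are relatively compact in $L^1$ by the Riesz–Kolmogorov criterion. Every limit is the indicator of a bounded set $C$ of positive area with $f_C=f_E$. By Theorem 1, $C$ is congruent to $E$. □

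## 7. Discussion

Short distances do not identify smooth shapes in general. If a small bump is slid along a straight part of the boundary, $f_C$ does not change near zero. For ellipses, the analyticity of the density excludes such modifications, and its continuation to imaginary distances then controls the whole complexified boundary.

For classification, Corollary 1(b) says that the members of $\mathcal C_1$ which stay away from all congruent copies of an elliptic template, in area of the symmetric difference, have distance distributions which stay away from that of the template. This applies to both the $L_1$ and the Wasserstein metric. The argument gives no rate.

All our results are planar. We do not know whether ellipsoids in higher dimensions are identified in the same way, since Lemma 3 and Section 4 use one complex variable in an essential manner.

## References

Ambrosio, L., Caselles, V., Masnou, S. and Morel, J.-M. (2001). Connected components of sets of finite perimeter and applications to image processing. *J. Eur. Math. Soc.* 3, 39–92.

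Ambrosio, L., Fusco, N. and Pallara, D. (2000). *Functions of Bounded Variation and Free Discontinuity Problems.* Oxford University Press.

Averkov, G. and Bianchi, G. (2009). Confirmation of Matheron's conjecture on the covariogram of a planar convex body. *J. Eur. Math. Soc.* 11, 1187–1202.

Berman, R., Berndtsson, B. and Sjöstrand, J. (2008). A direct approach to Bergman kernel asymptotics for positive line bundles. *Ark. Mat.* 46, 197–217.

Berrendero, J.R., Cuevas, A. and Pateiro-López, B. (2016). Shape classification based on interpoint distance distributions. *J. Multivariate Anal.* 146, 237–247.

Cheeger, J., Kleiner, B. and Naor, A. (2011). Compression bounds for Lipschitz maps from the Heisenberg group to $L_1$. *Acta Math.* 207, 291–373.

Dyn'kin, E.M. (1993). The pseudoanalytic extension. *J. Anal. Math.* 60, 45–70.

Galerne, B. (2011). Computation of the perimeter of measurable sets via their covariogram. Applications to random sets. *Image Anal. Stereol.* 30, 39–51.

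Gates, J. (1982). Recognition of triangles and quadrilaterals by chord length distribution. *J. Appl. Probab.* 19, 873–879.

Hezari, H. and Zelditch, S. (2022). One can hear the shape of ellipses of small eccentricity. *Ann. of Math.* 196, 1083–1134.

Hörmander, L. (1965). $L^2$ estimates and existence theorems for the $\bar\partial$ operator. *Acta Math.* 113, 89–152.

Lempert, L. and Szőke, R. (1991). Global solutions of the homogeneous complex Monge–Ampère equation and complex structures on the tangent bundle of Riemannian manifolds. *Math. Ann.* 290, 689–712.

Mallows, C.L. and Clark, J.M.C. (1970). Linear-intercept distributions do not characterize plane sets. *J. Appl. Probab.* 7, 240–244.

Mémoli, F. and Needham, T. (2022). Distance distributions and inverse problems for metric measure spaces. *Stud. Appl. Math.* 149. arXiv:1810.09646.

Nirenberg, L. (1959). On elliptic partial differential equations. *Ann. Scuola Norm. Sup. Pisa* 13, 115–162.

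O'Hara, J. (2019). Characterization of balls by generalized Riesz energy. *Math. Nachr.* 292. Numbering follows arXiv:1707.02405.

O'Hara, J. (2026). Identification of generic polygonal domains by integral-geometric invariants. arXiv:2608.02288.

Osada, R., Funkhouser, T., Chazelle, B. and Dobkin, D. (2002). Shape distributions. *ACM Trans. Graphics* 21, 807–832.

Pommerenke, Ch. (1992). *Boundary Behaviour of Conformal Maps.* Springer, Berlin.

Santaló, L.A. (1976). *Integral Geometry and Geometric Probability.* Addison-Wesley.

Waksman, P. (1985). Plane polygons and a conjecture of Blaschke's. *Adv. Appl. Probab.* 17, 774–793.
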